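# The Minimax Exponent of Partially-Observed Vector AutoRegressions When the Sampling Record Is Unreliable

Claude

*Autonomous unpublished manuscript*

## Abstract

Dalle and De Castro estimate the sparse transition matrix of a Vector AutoRegressive process from noisy entries sampled with probability $p$, with an error proportional to $1/p$. Their estimator is told which entries were sampled. Under their observation equation, however, an unsampled entry returns pure noise, so the measurements alone do not carry this information. How much of the guarantee survives without it?

We suppose that the sampling record is absent, or that each of its bits is flipped with a fixed positive probability. The innovations are isotropic Gaussian with variance $\sigma^2$, and the noise has variance $\omega^2$. The $D\times D$ transition matrix is the only unknown. It has at most $s$ nonzero entries per row, spectral norm bounded away from 1, and $\ell_\infty$ operator norm at most 1.

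For small $p$, we prove that the minimax error from $T$ time steps is $s/(p^\alpha\sqrt T)$ whenever this quantity is at most 1, up to powers of $\log(1/p)$ and a factor $\sqrt{\log D}$. Under independent sampling, $\alpha=\min\{2,\,1+\omega^2/\sigma^2\}$. Under Markov sampling with a fixed mean burst length, $\alpha$ is given by the root of an explicit equation, capped at 2. In both cases $\alpha>1$, so no estimator retains the $1/p$ rate.

## 1 Introduction

Results on time series with missing entries usually assume that we know which entries are missing. This is automatic when a missing entry is a blank. It fails when a sensor that has lost its signal goes on reporting noise. *How much harder does estimation become when the missingness pattern must itself be guessed?*

### 1.1 Context of the Study

Dalle and De Castro (2021) study the model
$$X_t=\theta X_{t-1}+\mathcal N(0,\sigma^2I),\qquad Y_t=\operatorname{diag}(\pi_t)X_t+\mathcal N(0,\omega^2I).\tag{1}$$
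Each coordinate of $\pi_t$ is a binary Markov chain that equals 1 with probability $p$ and leaves this state with probability $b$. They summarize their bounds by the rate
$$\Big(1+\frac{\omega^2}{\sigma^2}\Big)\frac{s}{p\sqrt T},$$
and conjecture from simulations that $b$ does not affect it. Both of their bounds concern the pair $(\pi,Y)$, although (1) makes sense with $Y$ alone.

We show that this rate cannot be extended to $Y$ alone, nor to any fixed level of error in the record of $\pi$. Under independent sampling, and up to logarithms, it becomes
$$\frac{s}{p^{\min\{2,\;1+\omega^2/\sigma^2\}}\sqrt T}.$$
The noise factor has moved into the exponent. Under Markov sampling, $b$ enters the exponent too.

Our main result is the lower bound. We also construct an estimator with the same exponent at every stable sparse $\theta$, which shows that the exponent is sharp.

### 1.2 Example of Application

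Consider receivers behind fading channels. Each one returns a reading at every step, but the reading contains the signal only during short bursts. A status flag may report these bursts, with occasional mistakes.

Suppose that signal and noise have equal variance and that there is no flag. For a given small error, an exact record would require $T$ to scale as $p^{-2}$. Up to logarithms, our theorems give $p^{-4}$ for isolated samples and $p^{-3}$ for bursts of mean length about nine.

### 1.3 Related Works

Rates for autoregressions with missing entries were obtained by Rao et al. (2017a,b), Jalali and Willett (2018), Dalle and De Castro (2021), and recently Ruwanpathirana, Tyagi and Wang (2026). For regression, see Loh and Wainwright (2012) and Risebrow and Berrett (2026). In the missing-data models of these works, the pattern is either recorded or visible through exact zeros.

Moment corrections that use only the law of the pattern go back to Parzen (1963). In our setting they give the exponent 2. Hidden patterns appear in filtering as "uncertain observations" (Nahi, 1969), and in the work of Mark, Raskutti and Willett (2019) on unreported events. We know of no earlier minimax rate for (1) with a hidden pattern.

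Two classical phenomena lie behind our exponent. The transition at $\sigma=\omega$ is the one found for heteroscedastic sparse mixtures by Cai, Jeng and Jin (2011), following Donoho and Jin (2004). The equation for Markov sampling is of Cramér type, like the one governing sums of random products (Kesten, 1973; Goldie, 1991). Arias-Castro et al. (2015) and Kaddouri and Ndaoud (2026) study the detection or recovery of hidden segments. For us the segments are a nuisance, and most of them cannot be recovered.

### 1.4 Outline of the Paper

Section 2 defines the model, the exponent and the estimator. Section 3 states and discusses the two bounds, and Section 4 concludes. Appendices A and B contain the proofs, and Appendix C collects general tools.

## 2 The Model and its Estimator

### 2.1 Model Definition

**The state** is the stationary process of (1), observed for $T\ge2$ steps in dimension $D\ge2$. For fixed $\vartheta\in(0,1)$ and $1\le s\le D$, the parameter set is
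$$\Theta_s=\{\theta:\ \|\theta\|_2\le\vartheta,\ \text{every row has at most } s \text{ nonzero entries}\}.$$
Here $\|\cdot\|_2$ is the spectral norm, $\|\cdot\|_\infty$ is the largest $\ell_1$ norm of a row, and $\|\cdot\|_{\max}$ is the largest absolute entry. We write $\Gamma_h=\operatorname{Cov}[X_{t+h},X_t]=\theta^h\Gamma_0$.

**The sampling chains** $(\pi_{t,d})_t$ are stationary and independent across $d$. They move from 0 to 1 with probability $a$ and from 1 to 0 with probability $b$, with $p=a/(a+b)$. We consider two regimes:

- *independent sampling*, where $a=1-b=p$;
- *Markov sampling*, where $b\in(0,1)$ is fixed and $a=pb/(1-p)$.

We call a pair $(t,d)$ a *cell*. It is *on* if $\pi_{t,d}=1$ and *off* otherwise.

**The record** $Z_{t,d}$ is $\pi_{t,d}$ flipped with probability $\rho\in(0,\frac12]$, independently for each cell. The value $\rho=\frac12$ amounts to having no record. Innovations, chains, noise and flips are mutually independent. We observe $(Y,Z)$, and we know $\sigma,\omega>0$ and $p,b,\rho,\vartheta,s$.

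**Constants** $c,C$ are positive and may change from line to line. They depend only on $\sigma/\omega$, $\rho$, $\vartheta$ and, under Markov sampling, $b$. We assume throughout that $p$ is below such a constant, and we set $\ell=\log(1/p)$.

### 2.2 The Exponent

Let $\phi_v$ be the density of $\mathcal N(0,v)$. At $\theta=0$, the likelihood ratio of an on cell against an off cell is
$$\Lambda(y,z)=\frac{\phi_{\sigma^2+\omega^2}(y)}{\phi_{\omega^2}(y)}\Big(\frac{1-\rho}{\rho}\Big)^{2z-1}.$$
For $0\le\kappa<\omega^2/\sigma^2$, a Gaussian integral gives
$$\Phi(\kappa)=\mathbb E_{\rm off}\,\Lambda^{1+\kappa}=\frac{(1-\rho)^{1+\kappa}\rho^{-\kappa}+\rho^{1+\kappa}(1-\rho)^{-\kappa}}{\sqrt{(1+\sigma^2/\omega^2)^{\kappa}\,(1-\kappa\sigma^2/\omega^2)}}.$$
The function $(1-b)^{1+\kappa}\Phi(\kappa)$ is log-convex, equals $1-b$ at zero, and diverges at $\omega^2/\sigma^2$. Hence there is a unique $\kappa_b\in(0,\omega^2/\sigma^2)$ with
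$$(1-b)^{1+\kappa_b}\,\Phi(\kappa_b)=1.\tag{2}$$
We define
$$\alpha=1+\kappa,\qquad \kappa=\begin{cases}\min\{1,\ \omega^2/\sigma^2\}&\text{under independent sampling,}\\ \min\{1,\ \kappa_b\}&\text{under Markov sampling.}\end{cases}$$

### 2.3 Estimator for the Transition Matrix

After dividing $Y$ by $\omega$, we may take $\omega=1$. We do so here and in the appendices. All expectations are estimated by medians of block means (Lemma 9).

**Plain moments** rely on $S(h)_{ij}=\mathbb E[\pi_{t+h,i}\pi_{t,j}]$ and the identity
$$\mathbb E[Y_{t+h,i}Y_{t,j}]=S(h)_{ij}(\Gamma_h)_{ij}+\mathbf 1_{\{h=0,\,i=j\}}.\tag{3}$$
When $\alpha=2$, they provide our estimates $\widehat\Gamma_0$ and $\widehat\Gamma_1$.

**Thresholded moments** are used under independent sampling when $\alpha<2$. We soft-threshold both factors in (3) and invert the resulting function of $(\Gamma_h)_{ij}$ (Section A.3).

**Screened moments** are used under Markov sampling when $\alpha<2$. We keep a product in (3) only if a burst is detected near each of its two cells. We then look for a parameter that matches all these moments (Sections A.4 and A.5).

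**The final estimate** is
$$\widehat\theta\in\operatorname*{argmin}_{\theta'\in\Theta_s}\ \max_{h\in\{0,1\}}\|\Gamma_h(\theta')-\widehat\Gamma_h\|_{\max}.\tag{4}$$
If a step has no solution, or if $T$ violates the condition in Section A.1, we return 0. We make no claim of computational efficiency.

## 3 Lower and Upper Bound on the Estimation Error

### 3.1 Main Theorems

Both theorems hold in either sampling regime, under the assumptions of Section 2.1.

**Theorem 1 (Error upper bound).** *Let $\delta\in(0,1)$. For every $\theta\in\Theta_s$, with probability at least $1-\delta$,*
$$\|\widehat\theta-\theta\|_\infty\le C\ell^{C}\,(1+\|\theta\|_\infty)\,\frac{s\sqrt{\log(D/\delta)}}{p^{\alpha}\sqrt T}.$$

*Proof.* Selecting cells that look sampled biases the covariances, because the selection depends on $X$. We show that this bias can be inverted stably. Appendix A gives the details. ∎

**Theorem 2 (Error lower bound).** *With the infimum taken over all estimators based on $(Y,Z)$,*
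$$\inf_{\widehat\theta}\ \sup_{\theta\in\Theta_s,\ \|\theta\|_\infty\le1}\ \mathbb P_\theta\left[\|\widehat\theta-\theta\|_\infty\ge\frac{c}{\ell^{6}}\min\Big\{1,\ \frac{s}{p^{\alpha}\sqrt T}\Big\}\right]\ge\frac13.$$

*Proof.* The data follow a mixture over sampling patterns, so the Gaussian formula for the Kullback–Leibler divergence is unavailable. We use the heat equation to bound the Fisher information by a product of two one-coordinate quantities. Each is at most $p^\alpha$ up to logarithms. Appendix B gives the details. ∎

### 3.2 Influence of the Problem Parameters

**The record** is responsible for the whole excess $\alpha-1$. Dalle and De Castro keep $a$ away from zero, but their exponent 1 persists in our two regimes when $\rho=0$. Indeed, $\pi_{t+h,i}\pi_{t,j}Y_{t+h,i}Y_{t,j}$ has second moment at most $CS(h)_{ij}$, so Lemmas 9 and 1 give Theorem 1 with $\alpha=1$. The matrix $J(u)$ of Appendix B then equals $(p/v)I$, which gives Theorem 2 with $\alpha=1$.

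Under independent sampling, $\alpha$ does not depend on $\rho>0$. A record that is 99% accurate therefore has the same exponent as no record.

**The noise** produces a phase transition. With no record, the exponent equals 2 exactly when
$$\sigma\le\omega\quad\text{(independent sampling)},\qquad (1-b)^4+\frac{\sigma^4}{\omega^4}\le1\quad\text{(Markov sampling)}.$$
In this phase, plain moments are optimal up to logarithms. Outside it, searching for the sampled cells gains a power of $p$.

**The burst length** $1/b$ changes the exponent. By (2), $\kappa_b$ increases strictly from 0 to $\omega^2/\sigma^2$ as $b$ goes from 0 to 1. So the insensitivity to $b$ conjectured for an exact record cannot extend to an imperfect one. For $\sigma=\omega$ and no record, (2) reads $(1-b)^{2+2\kappa_b}=2^{\kappa_b}(1-\kappa_b)$, which gives the following values.

| Mean burst length | 22.4 | 9.2 | 4.6 | independent sampling |
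|---|---|---|---|---|
| Exponent $\alpha$ | 5/4 | 3/2 | 7/4 | 2 |

**The dimensions** $s$ and $T$ enter both bounds in the same way on the class $\|\theta\|_\infty\le1$, once $T\ge s^2p^{-2\alpha}$. As in the source paper, a factor $\sqrt{\log D}$ separates the two bounds. On all of $\Theta_s$, the upper bound has the additional factor $1+\|\theta\|_\infty\le1+\sqrt s$.

## 4 Conclusion and Perspectives

The $1/p$ rate for partially-observed autoregressions depends on an exact sampling record. Under any fixed rate of record errors, it is replaced by $p^{-\alpha}$ with an explicit $\alpha\in(1,2]$, up to logarithms.

We have not determined the logarithmic factors or treated anisotropic innovations. Letting $b$ or $\rho$ tend to zero with $p$ should interpolate between our exponent and 1. An efficient estimator attaining the exponent under Markov sampling also remains to be found.

## A Proof of the Estimator's Convergence Rate

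### A.1 Overview

We write $x\lesssim y$ for $x\le C\ell^Cy$, and set
$$\lambda=\frac{\sqrt{\log(D/\delta)}}{p^\alpha\sqrt T}.$$
We assume $\lambda\le c\ell^{-C}$, with these two constants chosen last. Otherwise the estimate 0 already satisfies Theorem 1.

By Lemma 1 below, it suffices to estimate $\Gamma_0$ and $\Gamma_1$ entrywise with error $\lesssim\lambda$. We do this in three cases:

1. $\alpha=2$ (Lemma 2);
2. independent sampling with $\alpha<2$ (Lemma 3);
3. Markov sampling with $\alpha<2$ (Lemmas 4 and 5).

The series $\Gamma_0=\sigma^2\sum_k\theta^k\theta'^k$ gives
$$\sigma^2I\preceq\Gamma_0\preceq\frac{\sigma^2}{1-\vartheta^2}I,\qquad\|\Gamma_h\|_{\max}\le C\vartheta^h.$$
The spectral density of $X$ shows that any finite family of distinct entries $X_{t,d}$ has a covariance matrix with spectrum in $[\sigma^2/4,\ \sigma^2/(1-\vartheta)^2]$.

### A.2 Two Reductions

The first lemma is a variant of the Yule–Walker argument of Han, Lu and Liu (2015).

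**Lemma 1 (From covariances to $\theta$).** *If $\|\widehat\Gamma_h-\Gamma_h(\theta)\|_{\max}\le\lambda_0$ for $h=0,1$, then (4) satisfies $\|\widehat\theta-\theta\|_\infty\le4s(1+\|\theta\|_\infty)\lambda_0/\sigma^2$.*

*Proof.* By (4), the covariances of $\widehat\theta$ and $\theta$ at lags 0 and 1 differ entrywise by at most $2\lambda_0$. Moreover,
$$(\widehat\theta-\theta)\Gamma_0(\widehat\theta)=[\Gamma_1(\widehat\theta)-\Gamma_1(\theta)]-\theta\,[\Gamma_0(\widehat\theta)-\Gamma_0(\theta)].$$
A row $x$ of $\widehat\theta-\theta$ has at most $2s$ nonzero entries. Therefore
$$\frac{\sigma^2\|x\|_1^2}{2s}\le x\,\Gamma_0(\widehat\theta)\,x'\le2(1+\|\theta\|_\infty)\lambda_0\|x\|_1.\qquad∎$$

**Lemma 2 (Plain moments).** *With probability at least $1-\delta/2$, simultaneously for all $i,j$ and $h\le C\ell$, Equation (3) estimates $(\Gamma_h)_{ij}$ with error $\lesssim p^\alpha\lambda/S(h)_{ij}$.*

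*Proof.* The product in (3) has bounded second moment. Apply Lemma 9 and a union bound. ∎

We have $S(h)_{ij}=p^2$ for $i\ne j$, and $S(h)_{ii}\ge p(1-b)^h$. In particular $S(h)_{ij}\ge p^2$ for $h\le1$, which settles the case $\alpha=2$. In every case, the variances $(\Gamma_0)_{ii}$ are estimated with error $\lesssim\lambda$.

### A.3 Independent Sampling

Here $\kappa=1/\sigma^2<1$. Set $y_0=\sqrt{2\alpha\ell}$ and $f(y)=\operatorname{sign}(y)(|y|-y_0)_+$.

Fix two distinct cells at lag 0 or 1, with measurements $Y,Y'$. Let their states have variances $v,v'$ and covariance $\gamma$. Let $G,G'$ be these states plus independent standard noises, and define
$$\Psi(\gamma,v,v')=\mathbb E[f(G)f(G')].$$
An off cell contributes an independent centered factor, so $\mathbb E[f(Y)f(Y')]=p^2\Psi$.

Let $\widehat\Psi$ be the resulting estimate of $\Psi$, and take $\widehat v,\widehat v'$ from Lemma 2. We define $\widehat\gamma$ by $\Psi(\widehat\gamma,\widehat v,\widehat v')=\widehat\Psi$.

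**Lemma 3 (Thresholded moments).** *With probability at least $1-\delta$, all these estimates satisfy $|\widehat\gamma-\gamma|\lesssim\lambda$.*

*Proof.* Put $q=\mathbb P(|G|>y_0)$ and $q'=\mathbb P(|G'|>y_0)$. Since $v,v'\ge\sigma^2$ and $\alpha/(1+\sigma^2)=\kappa$, both are at least $cp^\kappa/\sqrt\ell$. Price's formula and Šidák's inequality (Appendix C) give
$$\partial_\gamma\Psi=N:=\mathbb P(|G|>y_0,\ |G'|>y_0)\ge qq'\gtrsim p^{2\kappa}.$$
In particular, $\Psi$ is strictly increasing in $\gamma$.

For a standard noise $\eta$, we have $\mathbb Ef(\eta)^2\le Cp^\alpha\lesssim p\min\{q,q'\}$. Also $\mathbb Ef(G)^2\le Cq$ and $\mathbb Ef(G')^2\le Cq'$. Lemma 10 gives $\mathbb E[f(G)^2f(G')^2]\lesssim N$. Summing over the four sampling patterns,
$$\mathbb E[f(Y)^2f(Y')^2]\lesssim p^2N.$$
By Lemma 9 and a union bound, with probability at least $1-\delta/2$,
$$|\widehat\Psi-\Psi|\lesssim\frac1p\sqrt{\frac{N\log(D/\delta)}T}\lesssim N\lambda.$$

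By Lemma 10, on a neighborhood of $(\gamma,v,v')$ of radius $c\ell^{-C}$, we have $\partial_\gamma\Psi\ge N/2$ and $|\partial_v\Psi|+|\partial_{v'}\Psi|\lesssim N$. The errors on $v,v'$ are $\lesssim\lambda$. The intermediate value theorem now places the unique root $\widehat\gamma$ within distance $\lesssim\lambda$ of $\gamma$. ∎

### A.4 Markov Sampling: a Burst Detector

Here $\kappa=\kappa_b<1$. Give each cell the score $\xi=\log((1-b)\Lambda(Y,Z))$. By (2), $\mathbb E_{\rm off}e^{\alpha\xi}=1$, so $e^{\alpha\xi}$ is the density of a tilted law.

Under this law, $\xi$ is nondegenerate and has moments of all orders. Its mean $\bar\xi$ is the logarithmic derivative of $(1-b)^{1+\kappa}\Phi(\kappa)$ at $\kappa_b$, which is positive by log-convexity.

Set $k=\lceil\ell/\bar\xi\rceil$. A *window* consists of $k$ consecutive cells of one coordinate $d$. It *fires* if its scores sum to at least $\ell$, an event we denote by $E$.

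Let $\nu_d$ be the probability under $\theta$ that the window fires and its last cell is on. The first cell gives the same value, because a stationary scalar Gaussian process and a stationary two-state chain are both reversible.

**Lemma 4 (Detector).** *For every $\theta\in\Theta_s$,*
$$\nu_d\gtrsim p^\alpha,\qquad\mathbb P_\theta(E)\lesssim\nu_d,\qquad p(1-b)^k\gtrsim p^\alpha.$$

*Proof.* Markov's inequality gives $\mathbb P_{\rm off}(E)\le p^\alpha$. By the Berry–Esseen theorem, for a large enough $C$, the tilted probability that $\sum\xi\in[\ell,\ell+C]$ is at least $c/\sqrt k$. Undoing the tilt gives $\mathbb P_{\rm off}(E)\ge cp^\alpha/\sqrt\ell$. Consequently,
$$p(1-b)^k\,\mathbb P_0(E\mid\text{all on})=p\,\mathbb E_{\rm off}\big[e^{\sum\xi}\mathbf 1_E\big]\ge\mathbb P_{\rm off}(E)\gtrsim p^\alpha.\tag{5}$$
This proves the third claim.

For a general $\theta$, condition on all cells being on and on their records. The complement of $E$ is then a centered ball in the $k$ measurements. Each measurement has conditional variance at least $1+\sigma^2$ given the earlier ones. Their covariance therefore has determinant at least $(1+\sigma^2)^k$. Okamoto's inequality (Appendix C) gives
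$$\mathbb P_\theta(E\mid\text{all on})\ge\mathbb P_0(E\mid\text{all on}).$$
With (5), this proves the first claim.

For the second claim, number the cells $1,\dots,k$. The probability that $E$ occurs and $r$ is the last on cell is at most
$$\mathbb P\Big(\pi_r=1,\ \sum_{t=1}^r\xi_t+\sum_{n=1}^{k-r}\xi_n^{\rm off}\ge\ell\Big),$$
where the $\xi_n^{\rm off}$ are independent off scores.

Given $(X,\pi)$, the scores are independent. Each one stochastically dominates an off score, since $\xi$ is nondecreasing in $|Y|$ and in $Z$. We may therefore replace the off scores by those of cells $r-k+1,\dots,0$. By stationarity, the resulting probability is $\nu_d$. Hence $\mathbb P_\theta(E)\le p^\alpha+k\nu_d$. ∎

### A.5 Markov Sampling: Inverting the Screened Moments

Set $g=\lceil C_g\log\ell\rceil$, with $C_g$ to be chosen. Let $H$ be the least integer with $\vartheta^H\le\lambda$. For $i\ne j$ and $0\le h\le H$, define
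$$F=Y_{t+h,i}\,Y_{t,j}\,\mathbf 1_{E^+}\mathbf 1_{E^-}.$$
Here $E^+$ is the firing of the window of coordinate $i$ that starts at time $t+h+g$. Likewise, $E^-$ is the firing of the window of coordinate $j$ that ends at time $t-g$.

Let $x=X_{t+h,i}$ and $x'=X_{t,j}$. Let $V,V'$ list the states in the two windows, by increasing distance from the corresponding cell. Let $K$ be the covariance matrix of $(x,x',V,V')$.

Define $A(V)$ as the conditional probability, given $V$, that the window fires and the corresponding cell is on. Define $\bar A(V)$ as the conditional probability that it fires. Both functions are even, and by reversibility they serve for both windows. The two coordinates have independent chains and noises, so
$$\mathbb EF=M(K):=\mathbb E_K[x\,x'A(V)A(V')].$$
Put $w=\mathbb EA(V)\,\mathbb EA(V')$. The Markov property and Lemma 4 give
$$w\ge(1-b)^{2g}\nu_i\nu_j\gtrsim p^{2\alpha}.\tag{6}$$

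Let $\widehat M$ estimate $\mathbb EF$, and let $\lambda_1=C\ell^C\lambda$. We call $\tilde\theta\in\Theta_s$ *compatible* if both of the following hold:

- each $\Gamma_h(\tilde\theta)_{dd}$ with $h\le g+k$ is within $\lambda_1$ of its plain moment estimate;
- $|M(\tilde K)-\widehat M|\le(h+1)\lambda_1\tilde w$ for all $i\ne j$ and $h\le H$, where tildes denote values under $\tilde\theta$.

We set $\widehat\Gamma_h=\Gamma_h(\tilde\theta)$ for any compatible $\tilde\theta$.

**Lemma 5 (Screened moments).** *For suitable constants, $\theta$ is compatible with probability at least $1-\delta$. On that event, every compatible $\tilde\theta$ satisfies $\|\Gamma_h(\tilde\theta)-\Gamma_h(\theta)\|_{\max}\lesssim\lambda$ for $h=0,1$.*

*Proof.* For any $C_g$, (6) gives $w\ge p^5$ once $p$ is small. Thus the constants supplied by Lemma 10 do not depend on $C_g$.

Let $K^\circ$ be $K$ with all entries outside the three diagonal blocks $(x,x')$, $V$, $V'$ set to zero. The deleted entries involve lags of at least $g$, so they are at most $C\vartheta^g$ in absolute value. We take $C_g$ large enough for the second part of Lemma 10 to apply to perturbations of this size.

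*Step 1: the true parameter is compatible.* For $h\le g+k$, Lemma 4 gives $S(h)_{dd}\ge p(1-b)^{g+k}\gtrsim p^\alpha$. Lemma 2 then gives the first condition.

For the second, Lemmas 10 and 4 and Equation (6) yield
$$\mathbb EF^2\le\mathbb E_K[(1+x^2)(1+x'^2)\bar A(V)\bar A(V')]\lesssim\mathbb P(E^+)\,\mathbb P(E^-)\lesssim w.$$
Apply Lemma 9 with span $h+2g+2k$ and $n=\lceil\log(CD^2(h+2)^2/\delta)\rceil$. Its condition on $T$ holds because $H\le C\log(1/\lambda)$. With probability at least $1-\delta/2$, for all $i,j,h$,
$$|\widehat M-M(K)|\lesssim(h+1)\sqrt{\frac{w\log(D/\delta)}T}\lesssim(h+1)\lambda w.$$

*Step 2: the gradient of $M$.* Let $\tilde\theta$ be compatible. Consider the convex hull of $K,\tilde K,K^\circ,\tilde K^\circ$. All its matrices have spectrum in a fixed interval $[c,C]$. Their $(V,V')$ submatrices differ from that of $K^\circ$ by at most $C\vartheta^g+2\lambda_1$ entrywise.

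By Lemma 10, $\mathbb E[A(V)A(V')]$ lies in $[w/2,2w]$ throughout the hull. In particular $\tilde w\le2w$. The first and second derivatives of $M$ on the hull are at most $C\ell^Cw$.

At a block-diagonal matrix of the hull, we know two more things:

- The derivative of $M$ in $\operatorname{Cov}(x,x')$ equals $\mathbb E[A(V)A(V')]\ge w/2$.
- The derivative in any off-block entry vanishes. Indeed, $M$ is invariant under $V\mapsto-V$ and under $V'\mapsto-V'$. One of these maps reverses the sign of that entry, and both fix the matrix.

Each point of the segment from $K$ to $\tilde K$ is within $C\vartheta^g$ of its block-diagonal part. These two statements therefore hold on the segment up to an error $C\ell^C\vartheta^gw$.

*Step 3: contraction across lags.* Write $\Delta_h=|\Gamma_h(\tilde\theta)_{ij}-\Gamma_h(\theta)_{ij}|$. The entries of $\tilde K-K$ that involve a single coordinate are at most $2\lambda_1$. The others are covariances between $i$ and $j$ at lags $h'\in[h,\,h+2g+2k]$. Integrating the gradient along the segment gives
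$$\frac w2\Delta_h\le|M(\tilde K)-M(K)|+C\ell^{C}w\Big(\lambda_1+\vartheta^g\max_{h'}\Delta_{h'}\Big),$$
with $C$ independent of $C_g$. By compatibility, the first term on the right is at most $3(h+1)\lambda_1w$.

Let $\Delta^*=\sup_{h\ge0}\Delta_h/(h+1)$, which is finite. Then $\Delta_{h'}\le C\ell(h+1)\Delta^*$. For $h>H$, we have $\Delta_h\le C\vartheta^H\le C\lambda$. Taking $C_g$ large enough, we obtain
$$\Delta^*\le C\ell^C\lambda_1+\tfrac12\Delta^*.$$
Thus $\Delta_0,\Delta_1\lesssim\lambda$. The diagonal entries are covered by the first compatibility condition. ∎

Lemmas 2, 3 and 5, combined with Lemma 1, prove Theorem 1.

## B Proof of the Minimax Lower Bound

### B.1 Overview

We split the state as $X=U+W$, where $W$ is white and $U$ is small. Given $U$, the coordinates are observed through independent channels. The argument has three steps:

1. Bound the information that one channel carries about its input (Lemmas 6 and 7).
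2. Deduce a bound on the information about a coefficient of $\theta$ (Lemma 8).
3. Apply Assouad's method.

### B.2 The Channel of One Coordinate

Let $L=\lceil C_L\ell\rceil$ and $\tau=c_0\ell^{-2}$. We first choose $C_L$ large and then $c_0$ small. Set $v=1+\sigma^2-\tau\ge1$.

For $u\in\mathbb R^T$, generate $O=(Y_t,Z_t)_{t\le T}$ from one sampling chain, as follows. Given $\pi$, the $Y_t$ are independent, with law $\mathcal N(u_t,v)$ on the on cells and $\mathcal N(0,1)$ on the off cells. The record is generated as before.

Let $Q_u$ be the density of $O$, and let $\zeta_t=(Y_t-u_t)/v$. The score and the Fisher information matrix are
$$m_t=\partial_{u_t}\log Q_u(O)=\mathbb E[\pi_t\mid O]\,\zeta_t,\qquad J(u)_{tt'}=\mathbb E[m_tm_{t'}].$$

**Lemma 6 (Diagonal entries).** *For all $u$ and $t$,*
$$J(u)_{tt}\le C\ell^{11/2}\,p^\alpha\exp\Big(C\ell\sum_{|t'-t|\le L}u_{t'}^2\Big).$$

*Proof.* Put $\kappa'=\kappa-1/\ell\in(0,1)$. Then
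$$p^{1+\kappa'}=e\,p^\alpha,\qquad1-\kappa'\sigma^2\ge\frac{\sigma^2}\ell,\qquad\Phi(\kappa')\le C\sqrt\ell,\qquad(1-b)^{1+\kappa'}\Phi(\kappa')\le1.\tag{7}$$
Under Markov sampling, the last inequality follows from $\kappa'<\kappa_b$. Under independent sampling, it follows from $1-b=p$.

Let $\Lambda_t$ be the likelihood ratio of on against off for cell $t$ of this channel. With $\beta=1-\kappa'(v-1)\ge\sigma^2/\ell$, completing the square gives
$$\int\phi_v(y-u_t)^{1+\kappa'}\phi_1(y)^{-\kappa'}\,dy=(v^{\kappa'}\beta)^{-1/2}\exp\Big(\frac{\kappa'(1+\kappa')u_t^2}{2\beta}\Big).$$
The prefactor increases with $v$ on $[1,1+\sigma^2]$. The normalized integrand is Gaussian, with mean $(1+\kappa')u_t/\beta$ and variance $v/\beta$. Including the factor from the record, we get
$$\mathbb E_{\rm off}\Lambda_t^{1+\kappa'}\le\Phi(\kappa')e^{C\ell u_t^2},\qquad\mathbb E_{\rm off}[\Lambda_t^{1+\kappa'}\zeta_t^2]\le C\ell\,\Phi(\kappa')e^{C\ell u_t^2}.\tag{8}$$

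Now let $B\ni t$ be an interval of length $n\le L$. Let $\mathcal E_B$ be the event that $B$ is a maximal run of on cells in $\{1,\dots,T\}$, and put $q_B=\mathbb P(\mathcal E_B\mid O)$. Note that $\mathbb P(\mathcal E_B)\le p(1-b)^{n-1}$.

Switching off the cells of $B$ is an injective map on $\mathcal E_B$. It divides the prior probability of a pattern by a factor $r_B\le Cp(1-b)^{n-1}$. For an interior interval,
$$r_B=\frac{a(1-b)^{n-1}b}{(1-a)^{n+1}}.$$
At the left boundary, $a/(1-a)$ is replaced by $p/(1-p)$. At the right boundary, $b/(1-a)$ is dropped.

The same map divides the likelihood by $\Lambda_B=\prod_{t'\in B}\Lambda_{t'}$. Therefore
$$q_B\le\min\{1,r_B\Lambda_B\}\le(r_B\Lambda_B)^{\kappa'}.$$
Using (8) and then (7),
$$\begin{aligned}\mathbb E[q_B^2\zeta_t^2]=\mathbb E[\mathbf 1_{\mathcal E_B}q_B\zeta_t^2]&\le\mathbb P(\mathcal E_B)\,r_B^{\kappa'}\,\mathbb E_{\rm off}[\Lambda_B^{1+\kappa'}\zeta_t^2]\\&\le C\ell\,p^{1+\kappa'}\,\Phi(\kappa')\big[(1-b)^{1+\kappa'}\Phi(\kappa')\big]^{n-1}e^{C\ell\|u_B\|_2^2}\\&\le C\ell^{3/2}p^\alpha e^{C\ell\|u_B\|_2^2}.\end{aligned}$$

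The event that $t$ belongs to a longer run has probability at most $(L+1)p(1-b)^L\le p^4$. By Jensen's inequality, its posterior probability $q_*$ satisfies $\mathbb E[q_*^2\zeta_t^2]\le p^4$.

Finally, $m_t=(q_*+\sum_Bq_B)\zeta_t$, and there are at most $L^2$ intervals $B$. Minkowski's inequality concludes. ∎

**Lemma 7 (Distant entries).** *For all $u$ and $t<t'$, we have $|J(u)_{tt'}|\le Ce^{-c(t'-t)}$.*

*Proof.* Draw $\tilde\pi$ from the posterior law of $\pi$, independently of $\pi$ given $O$. Then
$$J(u)_{tt'}=\mathbb E[\pi_t\zeta_t\,\tilde\pi_{t'}\zeta_{t'}],\qquad\text{while}\qquad\mathbb E[\pi_t\zeta_t\,\pi_{t'}\zeta_{t'}]=0.$$
Given $O$, the two patterns are independent copies of an inhomogeneous Markov chain.

Let $\mathcal A$ be the event that both are off at a common time strictly between $t$ and $t'$. Exchanging their trajectories after the first such time preserves their joint law. The two expectations above thus agree on $\mathcal A$. Both $\pi_t\zeta_t$ and $\tilde\pi_t\zeta_t$ have fourth moment at most 3, so Hölder's inequality gives
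$$|J(u)_{tt'}|\le C\,\mathbb P(\mathcal A^c)^{1/2}.$$

On $\mathcal A^c$, one of the two patterns is on during at least half of the $n=t'-t-1$ intermediate times. Each pattern has the prior as its marginal law.

Choose constants $z>1$ and $R\ge1$ with $1+(1-b)zR\le R$. Then
$$\mathbb E[(zR)^{\pi_{r+1}}\mid\pi_r]\le(1+azR)\,R^{\pi_r}.$$
By iteration, the number of on cells among $n$ consecutive ones has generating function at most $R(1+azR)^n$ at $z$. Since $a\le2p$ is small,
$$\mathbb P(\mathcal A^c)\le2R\Big(\frac{1+azR}{\sqrt z}\Big)^n\le Ce^{-cn}.\qquad∎$$

We use $J_{tt'}^2\le(J_{tt}^2+J_{t't'}^2)/2$ when $|t-t'|\le L$, and Lemma 7 otherwise. For $C_L$ large, this gives
$$\|J(u)\|_F^2\le(2L+1)\sum_tJ(u)_{tt}^2+CTp^4.$$
Let $U$ be a centered Gaussian vector in $\mathbb R^T$ with covariance at most $2\tau I$. For $c_0$ small,
$$\mathbb E\exp\Big(C\ell\sum_{|t'-t|\le L}U_{t'}^2\Big)\le(1-4C\ell\tau)^{-(2L+1)/2}\le2.$$
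Lemma 6 now yields
$$\mathbb E\|J(U)\|_F^2\le C\,T\ell^{12}p^{2\alpha}.\tag{9}$$

### B.3 From the Channel to the Transition Matrix

Let $s'=\min\{s,D-1\}\ge s/2$, and set
$$r=\frac{c_1}{\ell^{6}}\min\Big\{\frac1s,\ \frac1{p^\alpha\sqrt T}\Big\}.$$
Consider the $2^{s'}$ matrices with $\theta_{1j}\in\{-r,r\}$ for $2\le j\le s'+1$, and zeros elsewhere. For $c_1$ small, they belong to $\Theta_s$ and satisfy $\|\theta\|_\infty\le1$.

**Lemma 8 (Neighboring hypotheses).** *For $c_1$ small, two such matrices that differ in one entry give laws of $(Y,Z)$ at total variation distance at most $1/10$.*

*Proof.* All coordinates but the first are white, so the stacked state has covariance $\sigma^2(I+R)$ with the following $R$:

- its diagonal entry at each cell $(t,1)$ is $s'r^2$;
- its entry between cells $(t+1,1)$ and $(t,j)$ is $\theta_{1j}$;
- its other entries vanish, apart from those required by symmetry.

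Suppose the two matrices differ at $(1,j)$. Let $R_x$ be obtained by replacing the entries $\theta_{1j}$ by $x\in[-r,r]$, keeping the diagonal fixed. Then $\|R_x\|_2\le s'r^2+\sqrt{s'}\,r<\tau/\sigma^2$.

A state with covariance $\sigma^2(I+R_x)$ can thus be written $U+W$, with independent terms
$$W\sim\mathcal N(0,(\sigma^2-\tau)I),\qquad U\sim\mathcal N(0,\ \tau I+\sigma^2R_x).$$
The covariance of $U$ is positive definite and at most $2\tau I$. Let $U_d\in\mathbb R^T$ be the $d$-th coordinate process of $U$. The data have density
$$f_x(o)=\mathbb E\prod_dQ_{U_d}(o_d).$$

Price's formula gives
$$\partial_xf_x(o)=\sigma^2\,\mathbb E\sum_{t<T}\partial_{u_{t+1,1}}\partial_{u_{t,j}}\prod_dQ_{u_d}(o_d)\Big|_{u=U}.$$
The two derivatives act on different factors. Writing $m_{t,d}$ for the scores of channel $d$, we get
$$\partial_x\log f_x=\sigma^2\,\mathbb E\Big[\sum_{t<T}m_{t+1,1}\,m_{t,j}\ \Big|\ Y,Z\Big].$$
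Given $U$, channels 1 and $j$ are independent. By Jensen, Cauchy–Schwarz and (9), the Fisher information in $x$ satisfies
$$\mathcal I(x)\le\sigma^4\,\mathbb E\sum_{t,t'<T}J(U_1)_{t+1,t'+1}\,J(U_j)_{tt'}\le C\,T\ell^{12}p^{2\alpha}.$$
The total variation distance is therefore at most
$$\frac12\int_{-r}^r\!\int|\partial_xf_x|\,dx\le\frac12\int_{-r}^r\sqrt{\mathcal I(x)}\,dx\le Cc_1.\qquad∎$$

### B.4 Application of Assouad's Method

We follow Tsybakov (2009, Chapter 2). Draw the $s'$ signs uniformly. Given an estimator, let $N$ count the signs that it gets wrong, breaking ties arbitrarily.

By Lemma 8, each sign is wrong with probability at least $\frac12(1-\frac1{10})$, so $\mathbb EN\ge0.45\,s'$. Since $N\le s'$,
$$\mathbb P(N\ge s'/10)\ge\frac{0.45-0.1}{0.9}>\frac13.$$
Each wrong sign costs at least $r$ in the first row. Hence, for at least one of our matrices, $\|\widehat\theta-\theta\|_\infty\ge rs/20$ with probability at least $1/3$. This proves Theorem 2. ∎

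## C Useful Lemmas

### C.1 Classical Gaussian Results

Let $G\sim\mathcal N(0,K)$ in $\mathbb R^n$, with $K\succ0$.

- **Price (1958).** The derivative of $\mathbb EF(G)$ in the symmetric pair of entries $K_{ij}=K_{ji}$, $i\ne j$, is $\mathbb E\,\partial_i\partial_jF(G)$. We use it for smooth $F$ with bounded derivatives, and for products of two Lipschitz functions of one variable each.
- **Šidák (1967).** The events $\{|G_1|\le y\}$ and $\{|G_2|\le y\}$ are nonnegatively correlated. Hence so are their complements.
- **Okamoto (1960).** If $\det K\ge v^n$, then $\mathbb P(\|G\|_2^2\le y)\le\mathbb P(v\chi_n^2\le y)$.
- **Kolmogorov and Rozanov (1960).** The maximal correlation between two jointly Gaussian vectors is their largest canonical correlation.

### C.2 Concentration and Gaussian Calculus

The next lemma combines medians of means with the random-walk argument of Ajtai, Komlós and Szemerédi (1987).

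**Lemma 9 (Median of block means).** *Let $F_t$ be a fixed function of the observations at times $t,\dots,t+m$. Let $n\ge1$ be an integer with $T\ge Cn(m+1)$. With probability at least $1-e^{-n}$, a median of block means estimates $\mathbb EF_t$ with error at most*
$$C\sqrt{(m+1)\,n\,\mathbb EF_t^2/T}.$$

*Proof.* The states, sampling variables, noises and flips form a stationary Markov chain. Let $P$ be its transition operator.

The squared canonical correlation between $X_t$ and $X_{t+1}$ is $1-\sigma^2/\|\Gamma_0\|_2\le\vartheta^2$. For independent chains, the norm on centered square-integrable functions is the largest of the individual norms. So $P$ has norm at most $\mu=\max\{\vartheta,|1-a-b|\}\le1-c$ on such functions.

Choose a constant $r_0$ with $\mu^{r_0}\le1/(8e)$. Take $2n+1$ blocks of length at least $cT/n$, separated by gaps of length $r_0$. In each block, average the $F_t$ that depend only on that block.

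Since $|\operatorname{Cov}(F_t,F_{t+r})|\le\mu^{(r-m)_+}\mathbb EF_t^2$, each average has variance at most $C(m+1)n\,\mathbb EF_t^2/T$. By Chebyshev's inequality, it exceeds the stated error with probability at most $(8e)^{-2}$. Call this event $\mathcal B$.

Let $P_{\mathcal B}$ be the transition operator across a block, restricted to $\mathcal B$. It is an $L^2$ contraction, and $\|P_{\mathcal B}1\|_2\le\sqrt{\mathbb P(\mathcal B)}$. Separating constants from centered functions gives, for $r\ge r_0$,
$$\|P_{\mathcal B}P^r\|\le\sqrt{\mathbb P(\mathcal B)}+\mu^r\le\frac1{4e}.$$
Any $n+1$ given blocks therefore all fail with probability at most $(4e)^{-n-1}$. The median fails with probability at most $2^{2n+1}(4e)^{-n-1}\le e^{-n}$. ∎

**Lemma 10 (Derivatives on rare events).** *Let $n\le C\ell$. Let $A:\mathbb R^n\to[0,1]$ and $F$ be measurable, with $|F(x)|\le(1+\|x\|_2)^4A(x)$. For $K$ with spectrum in a fixed interval $[c,C]$, write $\mathbb E_K$ for expectation under $\mathcal N(0,K)$, and $N(K)=\mathbb E_KA$.*

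1. *If $N(K)\ge p^6$, then $\mathbb E_KF$ and its first and second partial derivatives in $K$ are at most $C\ell^4N(K)$ in absolute value.*
2. *If $N(K)\ge p^5$, and $K'$ is another such matrix with $\|K'-K\|_{\max}\le c\ell^{-6}$, then $N(K')/N(K)\in[\frac12,2]$.*

*Proof.* The derivatives of the Gaussian density in $K$, up to order two, are bounded by $C(1+\|x\|_2)^4$ times the density. On the ball $\|x\|_2^2\le C\ell$, each integral is thus at most $C\ell^4N(K)$. For a large enough ball, the complement contributes at most $p^6$. This proves the first claim.

Now take $F=A$, and follow the segment from $K$ to $K'$. As long as $N\ge p^6$, each of the at most $C\ell^2$ partial derivatives of $\log N$ is bounded by $C\ell^4$. So $\log N$ changes by at most $\log2$, and $N$ never falls to $p^6$. ∎
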